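# The Price of Removing Competition: Batch Sizes for Convex Reformulations of Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The duality gap turns a convex-concave game into a convex minimization problem. For stochastic games, the known reduction requires realizability: all samples must share an equilibrium. We ask whether this assumption can be dropped if the duality gap is replaced by an arbitrary convex loss on a minibatch. For quadratic games with condition number $\kappa$ there is a sharp threshold: a convex loss with the correct minimizer exists in every dimension if and only if the batch size is at least $\kappa^2$. In fixed dimension the threshold drops to $\Theta(\kappa)$, but every polynomially calibrated loss still needs $\kappa^2$ samples up to logarithms. For non-quadratic games no batch size suffices, however weakly the players interact.

## 1 Introduction

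Much of machine learning consists of drawing a minibatch, evaluating a loss and descending its gradient. When the loss is convex on every minibatch, regret bounds, stability arguments and adaptive step sizes are all available. Adversarial training instead solves

$$\min_u\max_v\ \mathbb E_{M\sim P}\,M(u,v).$$

Grnarova et al. (2021) proposed to remove the competition by having both players minimize the duality gap

$$\mathrm{DG}(u,v;M)=\max_{v'}M(u,v')-\min_{u'}M(u',v).$$

Their guarantee for AdaGrad concerns the objective $\mathbb E\,\mathrm{DG}(\cdot\,;M)$. It assumes *realizability*, meaning that the sampled games have a common equilibrium. Without this assumption the objective can have the wrong minimizer.

The defect might be specific to the duality gap, or to using one sample at a time. We therefore ask: **is there any convex minibatch loss whose expectation is minimized at the equilibrium, and how large must the batch be?**

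Our contributions are the following.

- For quadratic games, the smallest batch size that works in all dimensions is exactly $\lceil\kappa^2\rceil$. On the hard instances, a debiased duality gap is an optimal loss (Theorem 1).
- The threshold is $\Theta(\kappa)$ in each fixed dimension, and is within a logarithmic factor of $\kappa^2$ once the dimension reaches $\kappa$ (Theorem 2).
- Nearly $\kappa^2$ samples are needed even for constant accuracy and one parameter per player, unless the loss is superpolynomially ill-calibrated (Theorem 3).
- For every $\kappa>1$, there is a non-quadratic game with purely additive noise for which no batch size works (Theorem 4).

The lower bounds assume no smoothness or particular form of the loss. Full proofs are in the appendix.

## 2 Convex Losses as Training Objectives

Write $x=(u,v)\in\mathbb R^d\times\mathbb R^d$. The *field* of a game $M$ is $F=(\nabla_uM,-\nabla_vM)$. For $\kappa>1$, let $\mathcal G_d(\kappa)$ be the class of games satisfying

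$$\langle F(x)-F(y),x-y\rangle\ge|x-y|^2,\qquad |F(x)-F(y)|\le\kappa|x-y|.$$

Its quadratic members form the class $\mathcal Q_d(\kappa)$. They have $F(x)=Jx-c$, and we denote them by $(J,c)$. The matrices that occur, which we call *admissible*, are

$$J=\begin{pmatrix}A&B\\-B^\top&C\end{pmatrix},\qquad A,C\succeq I,\quad\|J\|\le\kappa .$$

When $A=C=I$ we write $J_B$ and call the game *regularized bilinear*. The matrix $J_B$ is admissible exactly when $\|B\|\le\lambda:=\sqrt{\kappa^2-1}$.

A *stochastic game* is a finitely supported distribution $P$ on one of these classes. Its mean field $F_P$ has a unique zero, the equilibrium $x_P$.

**Definition 1 (Exact convex loss).** A *$b$-sample loss* is a real function $\ell(x;M_1,\dots,M_b)$. Its *risk* is $R_P(x)=\mathbb E\,\ell(x;M_1,\dots,M_b)$, where the $M_t$ are drawn independently from $P$. The loss is *convex* if it is convex in $x$ for every batch. It is *exact* if $\arg\min R_P=\{x_P\}$ for every $P$. We write $b^*(d,\kappa)$ for the least $b$ such that $\mathcal Q_d(\kappa)$ has an exact convex $b$-sample loss.

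The loss sees the sampled games in full and may be arbitrarily expensive to compute. Like the duality gap, it is a fixed function of the players' parameters, with no auxiliary variables.

The threshold $b^*$ is nondecreasing in $d$. To pass to a lower dimension, pad each game with $\frac12|u'|^2-\frac12|v'|^2$ and restrict the loss to $u'=v'=0$.

### 2.1 Properties of the minibatch duality gap

For regularized bilinear games, $\mathrm{DG}=\frac12|F|^2$. Consider the two equally likely games $\frac12u^2-\frac12v^2\pm\lambda uv-u$. The equilibrium is $(1,0)$, whereas the expected duality gap of the batch average $\bar M$ is minimized at $\big(b/(b+\lambda^2),\,0\big)$.

The jackknife removes this bias. It produces the loss

$$\frac b{b-1}\mathrm{DG}(x;\bar M)-\frac1{b(b-1)}\sum_t\mathrm{DG}(x;M_t),$$

which for regularized bilinear games equals

$$\ell^\circ(x)=\frac1{2b(b-1)}\sum_{s\ne t}\langle F_s(x),F_t(x)\rangle .$$

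This is an average of the pairwise Hamiltonian losses of Loizou et al. (2020). Its risk is $\frac12|F_P|^2$, so it is exact on all of $\mathcal G_d(\kappa)$ for every $b\ge2$. It need not be convex. On a balanced batch from the example above, its Hessian is $\frac{b-\kappa^2}{b-1}I$.

### 2.2 Theoretical guarantees

**The exact threshold.** In high dimension, no exact loss becomes convex sooner than $\ell^\circ$ does.

**Theorem 1.** *For every $\kappa>1$ and every $d$, the loss $\ell^\circ$ is exact and convex on $\mathcal Q_d(\kappa)$ when $b\ge\kappa^2$. If $b<\kappa^2$ and $d\ge2^{\kappa^2}$, there is no exact convex $b$-sample loss, even for regularized bilinear games. Hence $\max_d b^*(d,\kappa)=\lceil\kappa^2\rceil$.*

The proof shows that an averaged Hessian of any exact convex loss is a matrix polynomial in $P$ with positive semidefinite coefficients. This polynomial must be singular at every *complex* mixture for which the mean game is singular. The two requirements conflict when the degree $b$ is small.

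**The role of the dimension.** In low dimension, other losses beat $\ell^\circ$.

**Theorem 2.** *There is a universal $c_0>0$ such that, for all $d\ge1$ and $\kappa>1$,*

$$c_0\,\kappa\,\min\Big\{d,\frac{\kappa}{\log 2\kappa}\Big\}\ \le\ b^*(d,\kappa)\ \le\ 8d^2\kappa .$$

The exponential dimension in Theorem 1 is therefore used only to gain the last logarithmic factor and the exact constant.

### 2.3 Approximate equilibria

An optimizer returns only a near-minimizer of the risk, and a small bias may be acceptable. We now allow both. Let $\mathbb D_r$ be the open disc of radius $r$ about $0$ in $\mathbb R^2$.

**Theorem 3.** *Consider the games in $\mathcal Q_1(\kappa)$ whose equilibrium lies in $\mathbb D_{20}$. Let $\ell$ be a convex $b$-sample loss on $\mathbb D_{20}$ with values in $[0,1]$, and let $0<\delta\le\frac12$. Suppose that for every mixture $P$ of these games with $|x_P|\le16$,*

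$$R_P(x)\le\inf R_P+\delta\quad\Longrightarrow\quad|x-x_P|\le1 .$$

*Then $b\ge c_1\kappa^2/\log^3(1/\delta)$ for a universal $c_1>0$.*

We call such a loss *polynomially calibrated* if $1/\delta$ is polynomial in $\kappa$. For these losses the bound is tight up to the logarithms. Indeed, $|\ell^\circ|\le800\kappa^2$ on this class, and its risk is at least $\frac12|x-x_P|^2$. After rescaling, $\ell^\circ$ satisfies the hypothesis with $b=\lceil\kappa^2\rceil$ and $\delta=1/(3200\kappa^2)$. By contrast, any loss with $b=O(\kappa)$ has $\delta\le e^{-\Omega(\kappa^{1/3})}$.

### 2.4 Non-quadratic games

**Theorem 4.** *For every $\kappa>1$ there are three games in $\mathcal G_1(\kappa)$, differing only by linear terms, and numbers $\varepsilon_b>0$ with the following property. If a $b$-sample loss has convex risk for every mixture of the three games, then for some mixture $P$ the risk has either no minimizer or a minimizer at distance at least $\varepsilon_b$ from $x_P$. For each fixed $b$, the games can be chosen real-analytic.*

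This rules out even losses that are convex only in expectation. Each ingredient of the obstruction is needed. One sample suffices under realizability, one suffices for pure minimization problems, and two suffice if convexity is dropped.

## 3 Related work

Grnarova et al. (2021) prove the one-sample reduction under realizability, and show that approximate realizability yields an approximate equilibrium. Minimizing $|F|^2$ was studied by Balduzzi et al. (2018) and, with unbiased pairwise estimates, by Loizou et al. (2020). The upper bound in Theorem 1 is a short observation about the latter estimator. Gemp et al. (2024) give a non-convex loss with unbiased estimates for normal-form games. Bellemare et al. (2017) and Bińkowski et al. (2018) establish the minibatch bias of particular adversarial objectives. We know of no earlier batch-size lower bound covering all convex losses for games.

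Our model is the multi-observation elicitation of Casalaina-Martin et al. (2017), with convexity added. Their lower bounds come from the geometry of level sets. Here the level sets of $P\mapsto x_P$ are linear and give no obstruction. Differentiating the optimality condition and using the symmetry of the Hessian is Osband's principle (see Fissler and Ziegel, 2016). Theorem 3 follows Osokin et al. (2017) in measuring calibration quantitatively.

Multiples of a polynomial with nonnegative coefficients were studied in one variable by Poincaré, Meissner and Curtiss (see Hong and Riggs, 2023). Theorem 1 solves a multivariate instance. Its certificate evaluates a counting formula at a possibly non-integer parameter, in the spirit of Grigoriev (2001). The equally spaced roots in Appendix C come from Schoenberg's (1955) work on multiply positive sequences.

## 4 Conclusion

Without realizability, a stochastic game cannot in general be rewritten as stochastic convex minimization over the players' parameters. Quadratic games can be, at a dimension-free price of exactly $\lceil\kappa^2\rceil$ samples per batch. We leave open the correct power of $d$ in Theorem 2, and the smallest dimension in which the threshold equals $\lceil\kappa^2\rceil$.

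# Appendix

## A From losses to polynomials

For $p\in\mathbb C^n$ and $\mathbf j\in[n]^b$, write $p_{\mathbf j}=p_{j_1}\cdots p_{j_b}$ and $s(p)=\sum_jp_j$.

**Lemma 5.** *Let $J_1,\dots,J_n$ be admissible, and put $J(p)=\sum_jp_jJ_j$. Suppose that the games $(J_j,c)$, with $j\in[n]$ and $c\in\mathbb R^{2d}$, have an exact convex $b$-sample loss. Then there are real matrix polynomials $H(p)=\sum p_{\mathbf j}H_{\mathbf j}$ and $W(p)=\sum p_{\mathbf j}W_{\mathbf j}$ such that:*

1. *every $H_{\mathbf j}$ is positive semidefinite, and $H(p)\succ0$ for every probability vector $p$;*
2. *$H(p)=W(p)J(p)$ for all $p\in\mathbb C^n$ with $s(p)=1$.*

*Proof.* Take a simplex with vertices $c_0,\dots,c_{2d}$ whose interior contains the closed ball of radius $\kappa+1$. Let $q_k$ be its barycentric coordinates. For a probability vector $p$ and $|y|,|c|\le1$, let $P_{p,y,c}$ give weight $p_jq_k(J_jy+c)$ to the game $(J_j,c_k)$. Its equilibrium is $y+J(p)^{-1}c$. Its risk is

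$$\sum_{\mathbf j,\mathbf k}p_{\mathbf j}\,w_{\mathbf{jk}}(y,c)\,\ell_{\mathbf{jk}}(x),\qquad w_{\mathbf{jk}}(y,c)=\prod_tq_{k_t}(J_{j_t}y+c)>0,$$

where $\ell_{\mathbf{jk}}$ is the loss on the corresponding batch.

Let $\rho$ be a smooth function that is positive on the open unit ball and zero elsewhere. Define

$$\phi_{\mathbf j}(x,c)=\sum_{\mathbf k}\int\rho(y)\,w_{\mathbf{jk}}(y,c)\,\ell_{\mathbf{jk}}(x+y)\,dy .$$

These functions are smooth, and convex in $x$. Moreover $\sum p_{\mathbf j}\phi_{\mathbf j}(\cdot,c)$ is minimized at $J(p)^{-1}c$, so

$$\sum_{\mathbf j} p_{\mathbf j}\nabla_x\phi_{\mathbf j}\big(J(p)^{-1}c,\,c\big)=0 .$$

Differentiating at $c=0$ gives $H(p)=W(p)J(p)$, with $H_{\mathbf j}=\nabla_x^2\phi_{\mathbf j}(0,0)\succeq0$ and $W_{\mathbf j}=-D_c\nabla_x\phi_{\mathbf j}(0,0)$. This polynomial identity extends from the probability simplex to its complex affine hull.

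Finally, suppose $\xi^\top H(p)\xi=0$ with $\xi\ne0$. Whenever $p_{\mathbf j}>0$, the nonnegative measures $\partial_\xi^2\ell_{\mathbf{jk}}$ then vanish on the open unit ball. The risk of $P_{p,0,0}$ is thus affine along $\xi$ near $0$, contradicting the uniqueness of its minimizer. ∎

## B Proof of Theorem 1

**Step 1: upper bound.** We have seen that $\ell^\circ$ is exact. For $b\ge\kappa^2$ it is convex, because

$$b(b-1)\,\xi^\top\nabla^2\ell^\circ\,\xi=\Big|\sum_tJ_t\xi\Big|^2-\sum_t|J_t\xi|^2\ge(b^2-b\kappa^2)|\xi|^2 .$$

**Step 2: a divisibility condition.** Suppose an exact convex loss exists with $b<\kappa^2$. Put $n=\max(b,2)$. By padding, we may take $d=2^{n-1}$. The matrices

$$\Gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-1-k)},\qquad1\le k\le n-1,$$

are symmetric, square to $I$, and anticommute. Hence $B(a)=\lambda\sum_ka^{(k)}\Gamma_k$ satisfies $B(a)^2=\lambda^2|a|^2I$ for $a\in\mathbb R^{n-1}$.

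Let $a_1,\dots,a_n$ be unit vectors with pairwise inner products $-1/(n-1)$, and set $J_j=J_{B(a_j)}$. For real $p$,

$$J(p)J(p)^\top=Q(p)I,\qquad Q=s^2+\frac{\lambda^2}{n-1}\Big(n\sum_jp_j^2-s^2\Big).$$

Apply Lemma 5. On $\{s=1\}$, the matrix $J-I$ is skew and $H$ is symmetric, so

$$\operatorname{tr}H=\operatorname{tr}(HJ^\top)=Q\operatorname{tr}W .$$

Homogenizing gives $s^2\operatorname{tr}H=Q\operatorname{tr}W$. The linear form $s$ does not divide $Q$, so $Q$ divides $h:=\operatorname{tr}H$. Here $h$ is a nonzero form of degree $b$ with nonnegative coefficients. For $b=1$ this is already impossible.

**Step 3: a separating functional.** Now let $n=b\ge2$. Since $n<\kappa^2$, the form $Q$ is a positive multiple of

$$Q_N=N\sum_jp_j^2-s^2,\qquad N=\frac{n(\kappa^2-1)}{\kappa^2-n}>n .$$

Define a linear functional $\psi$ on polynomials by giving each monomial in exactly $k$ distinct variables the value

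$$w_k=\prod_{j=0}^{k-1}\frac{N-j}{n-j}>0 .$$

If a monomial $m$ involves $k\le n-1$ variables, then

$$\psi(ms)=\psi\Big(m\sum_jp_j^2\Big)=kw_k+(n-k)w_{k+1}=N\psi(m).$$

Let $m$ have degree $n-2$. Every monomial of $ms$ involves at most $n-1$ variables, so $\psi(ms^2)=N^2\psi(m)$. Therefore $\psi(mQ_N)=0$.

Thus $\psi$ annihilates every form of degree $n$ divisible by $Q$, including $h$. But $\psi$ is positive on monomials, so $\psi(h)>0$, a contradiction. ∎

## C Proof of Theorem 2

### C.1 Upper bound

**Step 1: reduction.** It suffices to find a real multilinear form $\hat h(J_1,\dots,J_b)$ that is nonnegative on admissible matrices, and whose diagonal $h(J)=\hat h(J,\dots,J)$ is positive on admissible matrices and divisible by $\det J$.

Given such a form, $h(J)J^{-1}c$ is a homogeneous polynomial map of degree $b$ in $(J,c)$. Let $\hat g$ be its polarization. The loss $\frac12\hat h|x|^2-\langle\hat g,x\rangle$ is convex. If $(J,c)$ is the mean game, its risk is $h(J)\big(\frac12|x|^2-\langle J^{-1}c,x\rangle\big)$, so it is exact.

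**Step 2: the polynomial.** Write $J=G+S$ with $G$ symmetric and $S$ skew, and set

$$X=G+\mathrm iS/\kappa,\qquad Y=G-\mathrm iS/\kappa .$$

These matrices are Hermitian and linear in $J$. They are positive definite for admissible $J$, since $G\succeq I$ and $\|S\|=\|B\|\le\lambda<\kappa$. With $\vartheta=2\arctan\kappa$, we have

$$J=\tfrac{1-\mathrm i\kappa}2\,\big(X+e^{\mathrm i\vartheta}Y\big).$$

Let $D=2d$, $m=\lfloor2D\kappa\rfloor$ and $\alpha=\vartheta/(m-1)$. Put $\tau_r=e^{\mathrm i\alpha(2r-m-1)}$ and

$$h(J)=\prod_{r=1}^m\det(X+\tau_rY).$$

The degree of $h$ is $b=mD\le8d^2\kappa$. Its last factor is a constant multiple of $\det J$.

**Step 3: a positive expansion.** We use the dual Cauchy identity and the principal specialization of Schur polynomials (Macdonald, 1995, I.3–I.4). They give

$$h(J)=\sum_\nu s_{\nu'}(\tau)\,(\det X)^m\operatorname{tr}\rho_\nu(X^{-1}Y),\qquad s_{\nu'}(\tau)=\prod_{1\le j<k\le m}\frac{\sin\big(\alpha(\nu'_j-\nu'_k+k-j)\big)}{\sin\big(\alpha(k-j)\big)} .$$

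Here $\nu$ ranges over partitions with at most $D$ parts, each at most $m$. Its conjugate is $\nu'$, and $\rho_\nu$ is the irreducible representation of $GL_D(\mathbb C)$ with highest weight $\nu$.

Since $\arctan(1/\kappa)\ge\pi/(4\kappa)$, we have $\vartheta\le\pi(1-\frac1{2\kappa})$. Also $m-1>D(2\kappa-1)$. Together these give $\alpha(D+m-1)<\pi$, so every $s_{\nu'}(\tau)$ is positive.

**Step 4: polarization.** Choose a basis in which $\rho_\nu$ is unitary on $U(D)$. The representation $\sigma_\nu(X)=(\det X)^m\rho_\nu(X^{-1})^\top$ is then also unitary on $U(D)$. It is irreducible with highest weight $(m-\nu_D,\dots,m-\nu_1)$, so it is polynomial of degree $b-|\nu|$.

By Schur–Weyl duality, an irreducible polynomial representation of degree $k$ embeds in the $k$-th tensor power. Hence there are isometries $V_1,V_2$ with

$$(\det X)^m\operatorname{tr}\rho_\nu(X^{-1}Y)=\operatorname{tr}\Big[\big(V_1^*X^{\otimes(b-|\nu|)}V_1\big)^{\!\top}\,V_2^*Y^{\otimes|\nu|}V_2\Big].$$

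Feed a different sample into each of the $b$ tensor factors. The result is real and multilinear. On admissible inputs it is the trace of a product of two positive definite matrices, hence positive. Summing over $\nu$ with weights $s_{\nu'}(\tau)$ gives $\hat h$. ∎

### C.2 Lower bound

Let $b=b^*(d,\kappa)\le\lceil\kappa^2\rceil$. By adjusting $c_0$ and using monotonicity in $d$, we may assume that $\kappa$ is large and that $d\le c'\kappa/\log\kappa$ for a small universal $c'$. In particular $\lambda\ge48d$. We show that $b\ge d\lambda/24$.

**Step 1: zeros of the Hessian.** Choose symmetric matrices $B_1,\dots,B_n$ of norm at most $\lambda$ whose convex hull contains every symmetric $B$ with $\|B\|\le\lambda/2$. A triangulation provides probability vectors $q(B)$, continuous in $B$, with $\sum_j q_j(B)B_j=B$.

Apply Lemma 5 to the matrices $J_{B_j}$. Let $K(p)$ be the sum of the two diagonal $d\times d$ blocks of $H(p)$. For complex $p$ with $s(p)=1$ and real $\xi$,

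$$\Big(\sum_jp_jB_j\Big)\xi=\mathrm i\xi\quad\Longrightarrow\quad\xi^\top K(p)\xi=0. \tag{1}$$

Indeed, $z=(\xi,\mathrm i\xi)$ satisfies $J(p)z=0$. The symmetry of $H(p)$ then gives $0=z^*H(p)z=\xi^\top K(p)\xi$.

**Step 2: averaging over rotations.** Let $U\in O(d)$ have density proportional to $e^{-L\|U-I\|}$ with respect to Haar measure, where $L=128d^2$. A volume argument covers $O(d)$ by $33^{d^2}$ balls of radius $1/16$, so each such ball has Haar measure at least $33^{-d^2}$. Therefore

$$\Pr\big(\|U-I\|>\tfrac18\big)\le33^{d^2}e^{-L/16}\le\tfrac1{16},\qquad\mathbb E\|U-I\|\le\tfrac14 .$$

The map $\Delta\mapsto\mathbb E\,U\Delta U^\top$ is self-adjoint and commutes with orthogonal conjugation. Conjugation acts irreducibly on traceless symmetric matrices, so on these the map is a scalar $\gamma$. The last bound gives $\gamma\in[\frac12,1]$. (For $d=1$, take $\gamma=1$.)

Let $\Delta$ be diagonal with entries $\Delta_j=(2j-d-1)/(2d)$. For $O\in O(d)$ define

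$$p^\pm(O)=\mathbb E\,q\Big(\tfrac\lambda3\,OU(\pm I-\Delta)U^\top O^\top\Big),\qquad\bar K(t)=\int O^\top K\big(tp^+(O)+p^-(O)\big)\,O\,dO .$$

The polynomial $\bar K$ has degree at most $b$ and positive semidefinite coefficients. It is positive definite for $t>0$. So each function $f_j(\theta)=\log\bar K(e^\theta)_{jj}$ is convex, with slope in $[0,b]$.

**Step 3: the $f_j$ are close to each other.** For $V\in O(d)$, the form of the density gives $p^\pm(OV)\le e^{L\|V-I\|}p^\pm(O)$ coordinatewise. Substituting $OV$ for $O$ in the integral yields

$$\bar K(t)\preceq e^{bL\|V-I\|}\,V^\top\bar K(t)V\qquad(t>0).$$

Suppose $d\ge2$, and let $\xi_-,\xi_+$ be orthonormal eigenvectors for the smallest and largest eigenvalues of $\bar K(t)$. Put $\epsilon=1/(bL)$ and $\xi=\xi_-\cos\epsilon+\xi_+\sin\epsilon$. Let $V$ be the rotation by angle $\epsilon$ that takes $\xi$ to $\xi_-$. Testing the inequality on $\xi$ bounds the condition number of $\bar K(t)$ by $e/\sin^2\epsilon\le(2bL)^2$. Hence, for every $d$,

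$$|f_j-f_1|\le\Lambda:=2\log(2bL)=O(\log\kappa).$$

**Step 4: each $f_j$ bends sharply at a different place.** The weights $(tp^+(O)+p^-(O))/(t+1)$ have mean matrix $\frac\lambda3O\big(\frac{t-1}{t+1}I-\gamma\Delta\big)O^\top$. By (1), $\bar K(t)_{jj}$ vanishes at $t=e^{\theta_j+\mathrm i\eta_j}$, where

$$\theta_j+\mathrm i\eta_j=2\operatorname{artanh}(\gamma\Delta_j+3\mathrm i/\lambda).$$

The derivative of $2\operatorname{artanh}$ has modulus at most $4$ on the disc of radius $2/3$, and is at least $2$ on $(-1,1)$. Thus $|\eta_j|\le12/\lambda$ and

$$\theta_{j+1}-\theta_j\ge1/d-24/\lambda\ge2r,\qquad r:=1/(4d).$$

Write $\bar K(t)_{jj}=\sum_k h_kt^k$. Let $Z$ be the difference of two independent variables that take the value $k$ with probability proportional to $h_ke^{k\theta_j}$. The zero gives $\mathbb E\cos(\eta_jZ)=0$, so $\mathbb EZ^2\ge2/\eta_j^2\ge(\lambda/12)^2$. Jensen's inequality for the convex function $y\mapsto\cosh(r\sqrt y)$ now gives

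$$f_j(\theta_j+r)+f_j(\theta_j-r)-2f_j(\theta_j)=\log\mathbb E\cosh(rZ)\ge r\lambda/12-1 .$$

By Step 3 and convexity,

$$f_1'(\theta_j+r)-f_1'(\theta_j-r)\ge\lambda/12-(1+4\Lambda)/r .$$

The $d$ intervals do not overlap, and $f_1'$ increases by at most $b$ in total. So $b\ge d\big(\lambda/12-4d(1+4\Lambda)\big)\ge d\lambda/24$ when $c'$ is small. ∎

## D Proof of Theorem 3

Put $n=\max\{8,\lceil\log(1/\delta)\rceil\}$ and $r=(bn)^{-1/2}$. We derive a contradiction from $\lambda\ge Cn/r$, where $C$ is a large universal constant. This proves $\lambda^2<C^2bn^3$, and hence the theorem.

For $z\in\{\pm1\}^3$, take the game $\big(J_{\lambda z_0},\lambda(z_1,z_2)\big)$. Let $P_\theta$ make the three signs independent with mean $\theta=(\theta_0,\theta')$. Write $R_\theta$ and $x_\theta$ for its risk and equilibrium. Then

$$|x_\theta|\le1\ \text{ on the cone }\ \mathcal C=\{|\theta'|\le|\theta_0|\},\qquad x_{(0,\theta')}=\lambda\theta' .$$

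Whenever $|x_\theta|\le16$, the hypothesis implies that $R_\theta$ has a minimizer within distance $1$ of $x_\theta$.

**Step 1: the risk is controlled on the cone.** Let $T$ be an equilateral triangle centred at $0$, with vertices $v_1,v_2,v_3$ of norm $8$. Put

$$\mathcal D(f)=\tfrac13\sum_k f(v_k)-f(0),\qquad \operatorname{osc}f=\max_Tf-\min_Tf .$$

If a convex function $f$ has a minimizer $y$ with $|y|\le2$, then $\operatorname{osc}f\le12\,\mathcal D(f)$. To see this, normalize $f(y)=0$. The barycentric coordinates of $-y$ lie in $[0,\frac12]$, so $f(0)\le\frac12f(-y)\le\frac14\sum_k f(v_k)$.

Let $S=\operatorname{osc}R_0$. The hypothesis gives $S\ge\delta\ge e^{-n}$. The likelihood ratio of a batch under $P_\theta$ against $P_0$ is $L_\theta=\prod_{t,j}(1+\theta_jz_{t,j})$. For $|\theta|\le r$,

$$(\mathbb E_0L_\theta^n)^{1/n}\le e^{bn|\theta|^2/2}\le e^{1/2}.$$

Convexity on each batch gives $\mathcal D(\ell)\in[0,1]$. Hölder's inequality therefore yields

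$$\mathcal D(R_\theta)=\mathbb E_0[L_\theta\,\mathcal D(\ell)]\le e^{1/2}S^{1-1/n}\le e^{3/2}S .$$

Thus $\operatorname{osc}R_\theta\le54S$ for all $\theta\in\mathcal C$ with $|\theta|\le r$.

**Step 2: a risk difference that must change quickly.** Label the vertices so that $v_1$ maximizes $R_0$ on $T$. Put $\theta^*=(0,2v_1/\lambda)$ and let $y$ minimize $R_{\theta^*}$. Then $w=2v_1-y$ has $|w|\le1$. Define

$$g(\theta)=R_\theta(v_1)-R_\theta(w).$$

Since $v_1$ is the midpoint of $y$ and $w$, we have $g(\theta^*)\le0$. If $y_0$ minimizes $R_0$, then $w$ is the midpoint of $y_0$ and $2w-y_0\in T$. Hence $g(0)\ge S/2$.

**Step 3: it changes slowly.** Let $g_m$ be the homogeneous part of degree $m$ of the polynomial $g$. Expanding $L_\theta$ in the orthonormal products of signs and applying Cauchy–Schwarz gives $|g_m(\theta)|\le(\sqrt b\,|\theta|)^m$. Since $\sqrt b\,r\le1/e$,

$$\sum_{m>n}|g_m(\theta)|\le S|\theta|/r\qquad(|\theta|\le r).$$

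So $\sum_{m\le n}g_m$ is bounded by $55S$ on $\mathcal C\cap\{|\theta|\le r\}$.

A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has $m$-th coefficient at most $k^m/m!$ in absolute value (V. Markov), and $k$-th coefficient at most $2^k$ (Chebyshev); see Rivlin (1990). The first fact, applied along lines through $0$, gives

$$|g_m(\theta)|\le55S\,(n|\theta|/r)^m/m!\qquad(\theta\in\mathcal C,\ m\le n).$$

For a unit vector $\xi\in\mathbb R^2$, the number $g_m(0,\xi)$ is the coefficient of $t^m$ in $g_m(1,t\xi)$. The second fact therefore gives $|g_m(0,\xi)|\le55S(3n/r)^m/m!$. Since $|\theta^*|=16/\lambda\le r$,

$$\frac S2\le|g(\theta^*)-g(0)|\le55S\big(e^{48/C}-1\big)+\frac{16S}{C}.$$

This is false for large $C$. ∎

## E Proof of Theorem 4

Let $\eta=(\kappa-1)/2$ and

$$\omega(t)=1+\frac\eta2\Big(1+\sum_{k\ge1}2^{-k}\cos3^kt\Big)\in[1,1+\eta].$$

This function is continuous and has a finite derivative nowhere (Hardy, 1916). Let $f''=\omega$ with $f(0)=f'(0)=0$. The game $f(u)-f(v)+\eta uv$ lies in $\mathcal G_1(\kappa)$. Its field $F$ satisfies $F(0)=0$ and has Jacobian

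$$J(x)=\begin{pmatrix}\omega(u)&\eta\\-\eta&\omega(v)\end{pmatrix}.$$

Our three games have fields $F-c$, where $c$ is a vertex of a triangle $T\supset\mathbb D_{5\kappa}$. Their mixtures are parametrized by the mean $c\in T$, and have equilibrium $x_c=F^{-1}(c)$. A $b$-sample risk $R(x,c)$ is a polynomial of degree at most $b$ in $c$.

We use the following lemma, proved in E.1.

**Lemma 6.** *Let $R:\mathbb D_2\times T\to\mathbb R$ be convex in $x$ and polynomial of degree at most $b$ in $c$. If every $x\in\mathbb D_2$ minimizes $R(\cdot,F(x))$, then $R$ does not depend on $x$.*

Fix $b$ and suppose that no $\varepsilon_b$ works. Then there are convex risks $R_n$, $n\ge2$, whose minimizers exist and lie within $1/n$ of $x_c$ for all $c\in T$. Subtract $R_n(0,c)$ and rescale, so that

$$R_n(0,c)=0,\qquad\max_{|x|\le1,\ c\in T}|R_n(x,c)|=1 .$$

Fix $x\in\mathbb D_2$. Convexity gives $R_n(x,c)\ge-2R_n(-x/2,c)\ge-2$. If $|c-F(2x)|\le\frac12$, then a minimizer $y$ of $R_n(\cdot,c)$ satisfies $|2x-y|\le1$. Since $x$ is the midpoint of $y$ and $2x-y$, we get $R_n(x,c)\le\frac12$.

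The polynomial $R_n(x,\cdot)$ is thus bounded by $2$ on a disc of radius $\frac12$ inside $T$. It is therefore bounded on $T$ by a constant depending only on $b$ and $T$.

Uniformly bounded convex functions are locally equi-Lipschitz, so a subsequence of the $R_n$ converges locally uniformly on $\mathbb D_2\times T$. The limit satisfies the hypotheses of Lemma 6, vanishes at $x=0$, and is not identically zero. This is a contradiction.

Truncating the series for $\omega$ makes the games real-analytic. A long enough truncation moves every $x_c$ by less than $\varepsilon_b/2$, which proves the last claim with $\varepsilon_b/2$ in place of $\varepsilon_b$. ∎

### E.1 Proof of Lemma 6

By interpolation, $R(x,c)=\sum_k\pi_k(c)R(x,c_k)$ for finitely many polynomials $\pi_k$ and points $c_k\in T$.

Alexandrov's theorem (Rockafellar and Wets, 1998, Theorem 13.51) gives a set $E\subset\mathbb D_2$ of full measure with the following property. At each point of $E$, every gradient $\nabla R(\cdot,c_k)$ exists and has a first-order expansion along $E$ with symmetric derivative. Below, derivatives in $x$ are taken along $E$. They are unique because $E$ is dense.

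For $x\in E$, expand

$$\nabla_xR\big(x,F(x)-\rho\big)=\sum_{m=0}^bK_m(x,\rho),$$

where $\nabla_x$ acts on the first argument and $K_m$ is homogeneous of degree $m$ in $\rho\in\mathbb R^2$. Since $F$ is $C^1$, the coefficients of $K_m$ are differentiable along $E$. Optimality gives $K_0=0$.

Suppose that $K_0,\dots,K_{m-1}$ vanish on $E$. Differentiating $\nabla_xR(x,c)=\sum_{j\ge m}K_j(x,F(x)-c)$ in $x$ gives

$$\nabla_x^2R\big(x,F(x)-\rho\big)=A(x,\rho)J(x)+(\text{terms of degree}\ge m\text{ in }\rho),\qquad A=D_\rho K_m .$$

The left side is symmetric for all $\rho$, so its part of degree $m-1$ is symmetric too. This says that

$$A_{21}\,\omega(u)-A_{12}\,\omega(v)=\eta\,(A_{11}+A_{22})\qquad\text{on }E. \tag{2}$$

By Fubini's theorem, for almost every $x_0=(u_0,v_0)\in E$, the set $E$ has full measure in both axis-parallel chords through $x_0$. Fix such a point and any $\rho$.

If $A_{21}(x_0,\rho)\ne0$, solve (2) for $\omega(u)$ on the horizontal chord. This gives $\omega$ a first-order expansion at $u_0$ along a dense set. By continuity, $\omega$ would be differentiable at $u_0$, which is false. So $A_{21}=0$. Likewise $A_{12}=0$, and then (2) gives $A_{11}+A_{22}=0$. Hence

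$$K_m(x_0,\rho)=(k_1\rho_1^m,\ k_2\rho_2^m),\qquad k_1\rho_1^{m-1}+k_2\rho_2^{m-1}\equiv0 .$$

For $m\ge2$ this forces $k_1=k_2=0$. For $m=1$ it gives $k_1=-k_2$. In that case $AJ=\nabla_x^2R(x_0,F(x_0))$ is positive semidefinite with diagonal entries $k_1\omega(u_0)$ and $k_2\omega(v_0)$, so again $k_1=k_2=0$.

After removing a null set from $E$, the induction continues. Thus $\nabla_xR(\cdot,c)=0$ almost everywhere, and the convex function $R(\cdot,c)$ is constant. ∎
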